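# EXACT ERROR EXPONENTS FOR IMAGE REGISTRATION BY kNN MUTUAL INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Images are often registered by maximizing an estimate of mutual information. The error in the *value* of the k nearest neighbor (kNN) estimate is well understood, but registration depends on its *maximizer*. We determine the mean square error of this maximizer, up to a subpolynomial factor, for the split-sample kNN plug-in criterion. The result covers every feature dimension and all k from polylogarithmic to nearly linear size. It assumes independent samples, smooth positive densities on a torus, and nondegeneracy of the peak, the image gradients and the bias. The error contains a term caused by roughness of the criterion, which has three regimes. For models satisfying a balance condition, and with $n$ samples split evenly, the root-$n$ rate sets in at $k=n^{(p+2)/(2p+2)}$, where $p$ is the feature dimension of the moving image. Above this threshold we prove a central limit theorem. The k that is optimal for estimating mutual information always lies below the threshold, and for scalar features it gives an error of order $n^{-3/8+o(1)}$.

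***Index Terms***— image registration, mutual information, kNN density estimators, performance prediction, nonstandard rates

## 1. INTRODUCTION

Mutual information (MI) is a standard criterion for multimodal image registration [2, 3]. When the features have more than one or two dimensions, nearest neighbor methods are used in place of histograms [4].

Sricharan, Raich and Hero [1, 5] derived the bias, variance and limit distribution of a kNN plug-in estimator of MI, with the aim of eventually predicting registration performance. Later work gave central limit theorems, efficiency and near-minimax rates for related entropy estimators [6–8]. These results concern one fixed distribution. They do not determine the location of the maximum over a continuum of transformations, which depends on the increments of the criterion.

Registration error has been studied through error exponents for discrete images and transformations [9], Cramér–Rao bounds [10] and the bootstrap [11]. Smooth kernel-based entropy and likelihood criteria have been studied in semiparametric regression [12, 13]. A kNN criterion behaves differently, because neighbors change identity as the image moves. Spurious local optima of the related spacing estimates were noted in [14]. To our knowledge, no rate has been established for the maximizer of a kNN information criterion.

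We find the exact error exponent for the criterion of [1], under the smoothness and nondegeneracy assumptions of Section 3. The error has three parts: sampling error, a shift of the peak caused by bias, and a roughness term. In *balanced* models the shift vanishes. A sufficiently large k then gives root-$n$ accuracy in every dimension, even though the value of the criterion may be heavily biased. In a channel model with zero mean image gradient given the features, a symmetrized criterion attains the Cramér–Rao bound of an observer who knows the channel.

The main technical step is a bound on the increments of a kNN functional of moving points. Several ideas in the proofs come from elsewhere:

- balancing Brownian noise against a parabola [15];
- smoothing by Gaussian perturbation, used algorithmically in [14];
- time reversal of a diffusion martingale [16];
- Lindeberg comparison of maxima [17] and the generalized random energy model [18].

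Section 2 defines the estimator, Section 3 states the theorems, and Section 4 treats the tuning parameters. Section 5 concludes. Proofs are in the appendices.

## 2. kNN PLUG-IN REGISTRATION

Let $\Theta\subset\mathbb R^m$ be a compact convex set of transformation parameters. Let $\mathbb T=\mathbb R/\mathbb Z$ and $1\le p<d$. At a random site, the fixed image has a feature $Y\in\mathbb T^{d-p}$, and the moving image transformed by $\theta$ has a feature $X(\theta)\in\mathbb T^p$. As in [8], the torus removes boundary effects.

Put $Z(\theta)=(X(\theta),Y)$, with density $f_\theta$ and marginal densities $f^X_\theta$ and $f^Y$. The MI is

$$I(\theta)=E\,\iota_\theta(Z(\theta)),\qquad \iota_\theta(x,y)=\log\frac{f_\theta(x,y)}{f^X_\theta(x)f^Y(y)}.$$

We observe $M+N$ independent copies $Z_i(\cdot)$ of the path $Z(\cdot)$. The first $M$ are *density samples* and the other $N$ are *queries*. Let $R_\theta(z)$ be the distance from $z$ to its kth nearest neighbor among $Z_1(\theta),\dots,Z_M(\theta)$. Let $\kappa_s$ be the volume of the unit ball in $\mathbb R^s$. The entropy estimate of [1] is

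$$\hat H(Z(\theta))=\frac1N\sum_{i=M+1}^{M+N}\log\frac{M\kappa_dR_\theta(Z_i(\theta))^d}{k-1}.\tag{1}$$

The marginal entropies are estimated in the same way, with the same k. The registration estimate $\hat\theta$ is any measurable maximizer over $\Theta$ of

$$\hat I(\theta)=\hat H(X(\theta))+\hat H(Y)-\hat H(Z(\theta)).\tag{2}$$

## 3. PROPERTIES OF THE REGISTRATION ESTIMATE

The model is fixed, $M\to\infty$, and for some fixed $\eta_0>0$,

$$M^{\eta_0}\le N\le M,\qquad(\log M)^3\le k\le M^{1-\eta_0}.\tag{3}$$

Define the mean velocity $v_\theta(z)=E[\partial_\theta Z(\theta)\mid Z(\theta)=z]$. We use the following assumptions.

**(A1)** The derivatives of $X(\theta)$ of orders one to three are bounded by a constant. The density $f_\theta(z)$ is positive, and $f_\theta(z)$ and $v_\theta(z)$ are $C^\infty$ in $(\theta,z)$.

**(A2)** $I$ has a unique maximizer $\theta_0$, which is interior, and $J=-\nabla^2I(\theta_0)$ is positive definite. The score $\psi=\nabla_\theta[\iota_\theta(Z(\theta))]_{\theta=\theta_0}$ has covariance $\Sigma\ne0$.

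**(A3)** For some $C,\nu>0$, and all $\theta$, unit vectors $e$, $a\in\mathbb R^p$ and $r>0$,

$$P\{|\partial_eX(\theta)-a|\le r\mid Z(\theta)\}\le Cr^\nu .$$

Assumption (A3) says that the features at a site do not determine the image gradient there.

Call the model **balanced** if $v_{\theta_0}(z)$ does not depend on $z$. Put $\chi=0$ for a balanced model and $\chi=1$ otherwise. The leading smoothing bias has coefficient

$$b(\theta)=\frac{1}{2(d+2)\kappa_d^{2/d}}\int f_\theta^{-2/d}\,\mathrm{tr}[\nabla_z^2f_\theta]\,dz.\tag{4}$$

Balanced models have $\nabla b(\theta_0)=0$ (Appendix A).

### 3.1. Mean square error

Let $h_s=(k/M)^{1/s}$, and define

$$\rho=\min\left\{\frac1{\sqrt N\,h_p},\ \frac1{(Nkh_p)^{1/3}},\ \frac1{(Nk)^{1/4}}\right\},\tag{5}$$

$$\Delta=N^{-1/2}+\chi h_d^2+\rho.\tag{6}$$

**Theorem 3.1.** *Assume (3), (A1) and (A2). There is a constant $C$ such that, for every $A$,*

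$$P\{|\hat\theta-\theta_0|>(\log M)^C\Delta\}=O(M^{-A}).$$

**Theorem 3.2.** *Assume (3) and (A1)–(A3). Suppose that the model is balanced or that $\nabla b(\theta_0)\ne0$. Then*

$$E|\hat\theta-\theta_0|^2=\Delta^2M^{o(1)}.$$

The lower bound in Theorem 3.2 holds for each such model individually.

The three entries of (5) correspond to three ranges of displacement $\delta$. For $\delta\ll h_p/k$, the kth neighbor keeps its identity and the noise in the criterion grows linearly. For $h_p/k\ll\delta\ll h_p$, many points cross each kNN ball and the noise grows like $\sqrt\delta$. For $\delta\gg h_p$, the neighborhoods are renewed and the noise saturates. The noise equals the quadratic loss $\delta^2$ at $\delta=\rho$.

### 3.2. Central limit theorem

**Theorem 3.3.** *Assume (3), (A1), (A2), and $\rho\le M^{-\eta}\Delta$ for some $\eta>0$. Let $\bar\psi$ be the average score of the queries. With probability $1-O(M^{-A})$ for every $A$,*

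$$\hat\theta-\theta_0=J^{-1}\big(\bar\psi+h_d^2\nabla b(\theta_0)\big)+o(\Delta).\tag{7}$$

*Consequently,*

$$E|\hat\theta-\theta_0|^2=\frac{\mathrm{tr}(J^{-1}\Sigma J^{-1})}{N}+|J^{-1}\nabla b(\theta_0)|^2\Big(\frac kM\Big)^{4/d}+o(\Delta^2).\tag{8}$$

*If the model is balanced, then $\sqrt N(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,J^{-1}\Sigma J^{-1})$.*

### 3.3. A channel model

Suppose that, given the path $X(\cdot)$, the feature $Y$ has a smooth positive density $q(\cdot\mid X(\theta_0))$. The conditional densities $f_\theta(\cdot\mid X(\theta))$ then form a smooth family passing through the true one. The information identity gives $J=\Sigma$.

If also $v_{\theta_0}=0$, the continuity equation $\partial_\theta f_\theta=-\mathrm{div}(f_\theta v_\theta)$ gives $\psi=\nabla_\theta\log q(Y\mid X(\theta))|_{\theta_0}$. In that case $J$ is the Fisher information for known $q$.

For an example, let $X(\theta)=Q(S+\theta)+\varepsilon\pmod 1$. Here $S$ is uniform on $\mathbb T^m$, the independent offset $\varepsilon$ has a smooth positive density, and $Q:\mathbb T^m\to\mathbb R^p$ is a trigonometric polynomial that is constant in no direction. Then (A1) holds. The conditional density of $S$ given $Z(\theta)$ is bounded, so (A3) follows from the Remez inequality.

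If $p=1$, then $E[\varphi(Q)\nabla Q]=0$ for every continuous $\varphi$, since the integrand is a gradient. The same identity holds for every $p$ if $Q$ is even. In either case $v_{\theta_0}=0$. If $q$ has positive definite Fisher information, (A2) then holds on a small enough ball around $\theta_0$. Composing $X(\theta)$ with a $\theta$-dependent diffeomorphism of $\mathbb T^p$ leaves $I$ unchanged but can destroy balance.

## 4. OPTIMIZATION OF PARAMETERS

### 4.1. Optimization of k

Let $N\asymp M$ and $k=M^{\gamma+o(1)}$ with $0\le\gamma<1$, subject to (3). Substitution in Theorems 3.2 and 3.3 gives the next two results.

**Corollary 4.1.** *In a balanced model satisfying (A1)–(A3), put*

$$\gamma_*=\frac{p+2}{2p+2}.$$

*If $\gamma>\gamma_*$, then $\hat\theta$ is root-$M$ consistent and asymptotically normal. If $\gamma<\gamma_*$, its mean square error exceeds $1/M$ by a power of $M$.*

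For $p=1$, the root mean square error is as follows, up to a factor $M^{o(1)}$.

| Range of $\gamma$ | $[0,\,3/5]$ | $[3/5,\,3/4]$ | $[3/4,\,1)$ |
|---|---|---|---|
| Error | $M^{-(1+\gamma)/4}$ | $M^{-2\gamma/3}$ | $M^{-1/2}$ |

**Corollary 4.2.** *Assume (A1)–(A3), $\nabla b(\theta_0)\neq0$ and $d=2p$. For $d\le8$, the best root mean square error is $M^{-4/(d+8)+o(1)}$, attained at $\gamma=(8-d)/(8+d)$. For $d\ge8$, it is $M^{-2/d+o(1)}$, attained at $\gamma=0$.*

### 4.2. Partitioning of the sample

Since $\Delta$ decreases with $N$, an even split gives the best order among the partitions allowed by (3). The remaining loss from splitting can be removed. Let $N=M=n/2$, and let $\hat\theta_{\rm sym}$ maximize the average of (2) and the criterion with the two halves exchanged.

**Corollary 4.3.** *In a balanced model satisfying (A1) and (A2), with $\gamma_*<\gamma<1$,*

$$\sqrt n(\hat\theta_{\rm sym}-\theta_0)\Rightarrow\mathcal N(0,J^{-1}\Sigma J^{-1}).$$

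*In the channel model with $v_{\theta_0}=0$, this covariance is the Cramér–Rao bound for a known channel.*

### 4.3. Discussion

1. **Value and location need different tuning.** The choice $k\asymp M^{2/(d+2)}$ in [1] balances the smoothing bias against a bias of order $1/k$. The latter does not depend on $\theta$ and has no effect on registration. Since $2/(d+2)\le1/2<\gamma_*$, this choice always lies below the threshold. For balanced models with $d=2$, it gives error $M^{-3/8+o(1)}$ where $M^{-1/2}$ is attainable.

2. **The marginal entropy sets the roughness.** The term $\rho$ involves the marginal radius $h_p$, which is smaller than the joint radius $h_d$. This remains true when the true marginal entropy is constant in $\theta$, as in the example of Section 3.3.

## 5. CONCLUSION

Under the assumptions of Theorem 3.2, we have determined the error exponent of kNN plug-in registration for all tunings in (3). We have also obtained a limit law for balanced models when roughness is negligible. We have not treated bounded k, feature spaces with boundary, dependent samples, or limit laws in the rough regimes.

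## APPENDIX A. DECOMPOSITION OF THE CRITERION

### A.1. Conventions

Put $L=\log M$. The constants $c,C>0$ may change from line to line. A quantity is *negligible* if it is $O(M^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We omit negligible errors.

Write $\xi\prec y$, or $\xi=O_\prec(y)$, if there is a $C$ such that, for every $A$, $|\xi|\le L^Cy+M^{-A}$ w.o.p., uniformly in the parameters. Our variables have second moments bounded by powers of $M$, so the following rules apply.

- The relation $\prec$ survives integration and conditional expectation, by the Cauchy–Schwarz and Markov inequalities.
- It holds simultaneously for all $\theta$ if both sides have polynomially bounded Lipschitz constants, by a net argument.
- A martingale with $n\le2M$ differences $O_\prec(y)$ is $O_\prec(\sqrt n\,y)$, by truncation and Azuma's inequality.

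Chernoff's bound gives the following fact about $M$ independent uniform variables.

**(U)** W.o.p., every subinterval of $[0,1]$ of length $x/M$ contains at most $L^2(1+x)$ of them, and at least $x/2$ if $x\ge L^2$.

**Lemma A.1.** *Take $n\le M$ independent items with law $P$, each having a location in $\mathbb T^s$ with bounded density. Let $\Psi(\zeta)$ be a polynomially bounded symmetric function of the items located within distance $r$ of an item $\zeta$. If $\Psi(\zeta)-\Psi_0(\zeta)\prec y$ with $\Psi_0$ deterministic, then*

$$\int\Psi\,dP-E\int\Psi\,dP\prec r^{s/2}y.$$

*Proof.* Truncate $\Psi-\Psi_0$ at its w.o.p. bound, and make the sample size Poisson with mean $n$. Divide the torus into cubes of side comparable to $r$. Group the cubes into boundedly many classes, with cubes of one class more than $2r$ apart. Within a class, the contributions to the integral are independent and at most $Cr^sL^Cy$. Hoeffding's inequality gives the claimed concentration about a constant. It survives conditioning on the sample size being $n$, an event of probability at least $c/\sqrt M$. The constant may then be replaced by the mean. ∎

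### A.2. Bias

In Appendices A and B, the notation $Z,f,v,R$ refers either to the joint feature ($s=d$) or to $X$ alone ($s=p$). We drop the subscript $s$ where possible. Let $\mu_\theta$ be the law of $Z(\theta)$.

The variable $T_\theta(z)=\mu_\theta(B(z,R_\theta(z)))$ has the law of $T\sim\mathrm{Beta}(k,M-k+1)$. Thus $T=(k/M)(1+O_\prec(k^{-1/2}))$ and $\mathrm{Var}\log T\sim1/k$.

For a large constant $C_0$, w.o.p. all the $R_\theta(z)$ lie in $\mathcal I=[h/C_0,C_0h]$. We may therefore replace $\log r$ in (1) by $\phi(r)$, the logarithm of the point of $\mathcal I$ nearest to $r$.

The average of $f_\theta$ over $B(z,r)$ is smooth and even in $r$. For small $t=\mu_\theta(B(z,r))$, the inverse function theorem gives

$$\log(\kappa_sr^s)=\log t-\log f_\theta(z)-t^{2/s}\Lambda(\theta,z,t^{1/s}),\tag{9}$$

where $\Lambda$ is smooth and $\Lambda(\theta,z,0)=\mathrm{tr}[\nabla^2f_\theta]/\{2(s+2)f_\theta(\kappa_sf_\theta)^{2/s}\}$. Define

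$$g_\theta(z)=s\phi(R_\theta(z))+\log(\kappa_sf_\theta(z))-E\log T.$$

Then w.o.p.

$$g_\theta(z)=\log T_\theta(z)-E\log T-T_\theta(z)^{2/s}\Lambda(\theta,z,T_\theta(z)^{1/s}).\tag{10}$$

For a query, $Eg_\theta(Z(\theta))=-\beta_s(\theta)$, where

$$\beta_s(\theta)=E[T^{2/s}\Lambda(\theta,Z(\theta),T^{1/s});\,T\le2k/M]$$

and $T$ is independent of $Z$.

Let $P_N$ denote the average over the queries, and $P$ the expectation over one query. Put $F_\theta=\int\phi(R_\theta)\,d\mu_\theta$ and

$$\Xi_s(\theta)=(P_N-P)g_\theta(Z(\theta))+s(F_\theta-EF_\theta).\tag{11}$$

Up to a term that does not depend on $\theta$,

$$\hat I=\bar I+\Xi_p-\Xi_d,\qquad\bar I(\theta)=P_N\iota_\theta(Z(\theta))+\beta(\theta),\qquad\beta=\beta_d-\beta_p.\tag{12}$$

Moreover,

$$\|\beta\|_{C^2}=O(h_d^2),\qquad\nabla\beta(\theta_0)=\chi h_d^2(\nabla b(\theta_0)+o(1)).\tag{13}$$

Only the case $\chi=0$ needs an argument. The derivative $\nabla\beta_s(\theta_0)$ depends only on $f_{\theta_0}$ and $\partial_\theta f_{\theta_0}$. When $v_{\theta_0}$ is constant, the continuity equation shows that these agree with those of a family of translates of $f_{\theta_0}$. Both $\beta_s$ and $b$ are translation invariant, so their gradients vanish.

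### A.3. Increments

Define

$$w(\delta)=w_s(\delta)=\min\{\delta/h,\ \sqrt{\delta/(kh)},\ k^{-1/2}\}.$$

Fix a query path $z(\cdot)$ and let $\delta=|\theta'-\theta|$. Write $T=T_\theta(z(\theta))$ and $T'=T_{\theta'}(z(\theta'))$.

**Lemma A.2.** $\log(T'/T)\prec w(\delta)$.

*Proof.* The beta law gives the bound $k^{-1/2}$, so assume $\delta\le h$ and put $K=k\delta/h$. Let

$$U_j=\mu_\theta\big(B(z(\theta),|Z_j(\theta)-z(\theta)|)\big),$$

and define $U_j'$ likewise at $\theta'$. Each family is i.i.d. uniform, with kth order statistic $T$ or $T'$ respectively. By (A1),

$$|U_j'-U_j|\le CK/M\quad\text{whenever }\min(U_j,U_j')\le3k/M.\tag{14}$$

Hence $T'-T\prec K/M$.

Now let $K\ge1$. For $t\le2k/M$, the sum $\sum_j(1\{U_j'\le t\}-1\{U_j\le t\})$ has independent centered terms and variance at most $CK$. By Bernstein's inequality it is $O_\prec(\sqrt K)$ on the grid $t\in M^{-1}\mathbb Z$. Fact (U) then gives $T'-T\prec\sqrt K/M$. Divide by $T\asymp k/M$. ∎

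**Proposition A.3.** *Let $\Omega$ be the supremum of $|\nabla_zv|$ over the torus and the segment from $\theta$ to $\theta'$. Then*

$$\Xi(\theta)\prec N^{-1/2}(k^{-1/2}+h^2),\tag{15}$$

$$\Xi(\theta')-\Xi(\theta)\prec N^{-1/2}(w(\delta)+h\delta)+\Omega M^{-1/2}\min\{\sqrt k\,\delta,\sqrt{h\delta}\}.\tag{16}$$

By (10) and Lemma A.2, $g\prec k^{-1/2}+h^2$, and its increment along a query path is $O_\prec(w(\delta)+h^2\delta)$. The queries are independent given the density samples. This proves both bounds for the first term of (11). Appendix B treats the second term.

## APPENDIX B. FLUCTUATIONS DUE TO THE DENSITY SAMPLES

### B.1. Perturbed order statistics

By Moser's theorem [19], every smooth positive probability density on a torus is the image of Lebesgue measure under a smooth diffeomorphism. Choose such a map for $\mu_{\theta_0}$. Along a segment $\theta_\tau=\theta+\tau e$, evolve the map by

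$$\partial_\tau\Phi_\tau=(v_{\theta_\tau}e)\circ\Phi_\tau .$$

By the continuity equation, $\Phi_\tau$ carries Lebesgue measure to $\mu_{\theta_\tau}$ if $\Phi_0$ carries it to $\mu_\theta$. We thus have a map $\Phi$ for each $\theta$, with $\Phi$ and $\Phi^{-1}$ uniformly Lipschitz.

Fix $\theta$ and $0<\ell\le h$. With independent Brownian motions $W_j$, define

$$Z_j^*=\Phi(\Phi^{-1}Z_j+W_j(\ell^2)),\qquad\epsilon_\ell=(1+k\ell/h)^{-1/2}.$$

The $Z_j^*$ are again i.i.d. with law $\mu$. The symbols $E^*$ and $P^*$ integrate over the $W_j$ only. Let $F^\ell=E^*F(Z_1^*,\dots,Z_M^*)$.

Let $B_r$ be either $B(z,r)$ or $B(x+ru,r)$, where $|u|=1$. Both families increase with $r$. Using $M$ or $M-1$ of the perturbed points, let $n(r)$ count those in $B_r$. Let $Z^*_{(k)}$ be the kth to enter, at radius $R^*$. On $\mathcal I$, define

$$t(r)=M\mu(B_r),\qquad\pi(dr)=P^*\{n(r)=k-1\}\,t'(r)\,dr,\qquad\bar\omega(r)=\frac M{t'(r)}\frac d{dr}\int_{B_r}\omega\,d\mu .$$

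**Lemma B.1.** *The measure $\pi$ has total mass $1+O_\prec(\epsilon_\ell)$, and w.o.p. negligible mass outside the window $|t(r)-k|\le L\sqrt k$. For deterministic $\omega$ with $|\omega|\le1$,*

$$E^*[\omega(Z^*_{(k)});R^*\in\mathcal I]=\int\bar\omega\,d\pi+O_\prec(\epsilon_\ell).\tag{17}$$

*Proof.* Unconditionally $n(r)$ is binomial, which gives the claim about the window. The mass $\pi(\mathcal I)$ is the $P^*$-mean length, in the variable $t$, of an interval in which no point enters. By (U), $\pi(\mathcal I)\prec1$. This proves the lemma if $K=k\ell/h\le L^3$, so assume $K>L^3$.

Put $\alpha_j(r)=P^*\{Z_j^*\in B_r\}$ and $\alpha_j^\omega(r)=E^*[\omega(Z_j^*);Z_j^*\in B_r]$. A dot denotes the derivative in $r$. The conditional density of $Z_j^*$ is at most $C\ell^{-s}\exp(-c|z-Z_j|^2/\ell^2)$, and $\partial B_r$ moves at speed at most 2. Therefore

$$|\dot\alpha_j^\omega|\le\dot\alpha_j\le C/\ell .$$

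Next, $E[\alpha_j(1-\alpha_j)]$ is the probability that, of two perturbations of one point, the first lies in $B_r$ and the second does not. This is comparable to $\ell h^{s-1}=K/M$. Since $t'\asymp K/\ell$, Bernstein's inequality gives, for each $r$, w.o.p.

$$\sum_j\dot\alpha_j^\omega=t'\big(\bar\omega+O(LK^{-1/2})\big),\qquad\sum_j\alpha_j(1-\alpha_j)\asymp K .$$

By Fubini's theorem, the exceptional values of $r$ contribute negligibly below.

Let $n_{-j}$ be the count with point $j$ omitted. The left side of (17) equals

$$\int_{\mathcal I}\sum_j\dot\alpha_j^\omega(r)\,P^*\{n_{-j}(r)=k-1\}\,dr.$$

For a sum of independent Bernoulli variables with variance $V$, Fourier inversion bounds the difference of adjacent point probabilities by $\int_{-\pi}^{\pi}|x|e^{-V(1-\cos x)}dx\le C/V$. Replacing $n_{-j}$ by $n$ therefore changes the probability by at most $C/K$. By Bernstein's inequality, the change is negligible unless $|\sum_j\alpha_j(r)-k|\le L\sqrt K$. Using $\sum_j\alpha_j(r)$ as the variable of integration, the total error is at most $CL/\sqrt K$.

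The estimate of $\sum_j\dot\alpha_j^\omega$ and the bound $\pi(\mathcal I)\prec1$ now give (17). Taking $\omega=1$ gives the total mass. ∎

### B.2. The influence of one point

Let $\mathcal A(x)$ be the $P^*$-expected decrease in $F$ when a point at $x$ is added to $M-1$ perturbed points.

**Lemma B.2.** *Uniformly in $x$ and $\ell\le h$,*

$$\mathcal A(x)-\frac1{sM}\prec\frac{\epsilon_\ell+h^2}M,\qquad\nabla\mathcal A(x)\prec\frac{\epsilon_\ell+h^2}{Mh},\qquad E\mathcal A(x)=\frac{1+O(h^2)}{sM}.$$

*Proof.* Let $n(z,r)$ be the count in $B(z,r)$. Since $\phi(R(z))$ equals a constant plus $\int_{\mathcal I}1\{n(z,r)<k\}\,dr/r$,

$$\mathcal A(x)=\int\mu(dz)\int_{\mathcal I}1\{|z-x|\le r\}\,P^*\{n(z,r)=k-1\}\,\frac{dr}r.\tag{18}$$

Differentiating, and writing $z=x+ru$,

$$\nabla\mathcal A(x)=-\int_{|u|=1}u\int_{\mathcal I}f(x+ru)\,r^{s-2}P^*\{n(x+ru,r)=k-1\}\,dr\,du.$$

Put $a=u\cdot\nabla\log f(x)$, $t=M\mu(B(x+ru,r))$ and $r_t=(t/(M\kappa_sf(x)))^{1/s}$. Taylor expansion gives

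$$r=r_t\Big(1-\frac{ar_t}s+O(h^2)\Big),\qquad f(x+ru)\,r^{s-1}dr=\frac{1-ar_t/s+O(h^2)}{Ms\kappa_s}\,dt.\tag{19}$$

On dividing, the first-order terms cancel:

$$f(x+ru)\,r^{s-2}dr=\frac{1+O(h^2)}{Ms\kappa_sr_t}\,dt .$$

By Lemma B.1, the inner integral in $\nabla\mathcal A$ is $(1+O_\prec(\epsilon_\ell+h^2))/(Ms\kappa_sr_k)$. The leading term does not depend on $u$, and $\int u\,du=0$. This proves the gradient bound.

Since $a$ is odd in $u$, (19) also gives, for $t\asymp k$,

$$\mu\{z:M\mu(B(z,|z-x|))\le t\}=(1+O(h^2))\,t/M .$$

For concentric balls, $dr/r=(1+O(h^2))\,dt/(st)$. On the window, the indicator in (18) lies between the indicators of the sets just displayed with $t=k\pm L\sqrt k$. Lemma B.1 now gives the first bound.

Finally, take expectations in (18), use the same change of variable, and note that $\int_0^MP\{\mathrm{Bin}(M-1,t/M)=k-1\}\,dt=1$. ∎

**Lemma B.3.** *For $\ell\le h$,*

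$$F-F^\ell\prec M^{-1/2}(w(\ell)+h\ell),\qquad F-EF\prec M^{-1/2}(k^{-1/2}+h^2).$$

*Proof.* Regard $F$ as a function of the uniform coordinates $y_j=\Phi^{-1}Z_j$. Then $F^\ell$ is its heat evolution at time $\ell^2$. Lemma B.2 gives

$$\nabla_jF^\ell\prec(\epsilon_\ell+h^2)/(Mh).$$

Let $y'=y+W(\ell^2/2)$. Brownian motion preserves the uniform law. By Itô's formula, $F(y')-F^{\ell/\sqrt2}(y)$ is the final value of a continuous martingale whose quadratic variation is

$$\prec\frac1{Mh^2}\int_0^\ell(\epsilon_x+h^2)^2x\,dx\le\frac CM(w(\ell)+h\ell)^2.$$

Apply the exponential martingale inequality, and then condition on $y'$. The pair $(y,y')$ is exchangeable, so the conditional mean is $F(y')-F^\ell(y')$. This proves the first bound.

For the second, take $\ell=h$. By Lemma B.2, the Doob martingale of $F^h$ has differences $O_\prec((k^{-1/2}+h^2)/M)$. ∎

### B.3. Proof of Proposition A.3

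Lemma B.3 proves (15), and also (16) for $\delta\ge h$.

Along the segment from $\theta$ to $\theta'$, put $y_j(\tau)=\Phi_\tau^{-1}Z_j(\theta_\tau)$ and $v=v_{\theta_\tau}e$. The velocities

$$\dot y_j=(D\Phi_\tau)^{-1}(\partial_eZ_j-v(Z_j))$$

are bounded. Given all the positions at time $\tau$, they are independent and centered. In these coordinates, $F_\tau(y)$ is the Lebesgue integral over $x$ of $\phi$ applied to the kth smallest of the distances $|\Phi_\tau y_j-\Phi_\tau x|$. The chain rule gives

$$\frac d{d\tau}F^\ell_\tau(y(\tau))=\sum_j\dot y_j\cdot\nabla_jF_\tau^\ell+\int E^*[\omega_z(Z^*_{(k)});R^*\in\mathcal I]\,\mu_{\theta_\tau}(dz),$$

where the balls are centered at $z$ and

$$\omega_z(z')=\frac{(z'-z)\cdot(v(z')-v(z))}{|z'-z|^2}.$$

By the conditional Hoeffding inequality, the sum is $O_\prec(M^{-1/2}(\epsilon_\ell+h^2)/h)$.

For the integral, note that $|\omega_z|\le\Omega$ and $|\bar\omega_z'(r)|\le C\Omega/h$. By Lemma B.1, the integrand is deterministic up to $O_\prec(\Omega\epsilon_\ell)$. Up to a negligible error, it depends only on the points within $CLh$ of $z$. By Lemma A.1, the centered integral is $O_\prec(\Omega\epsilon_\ell\sqrt{k/M})$.

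Integrate in $\tau$ and apply Lemma B.3 at both endpoints. For every $\delta$ and every $\ell\le h$,

$$F_{\theta'}-F_\theta-E(F_{\theta'}-F_\theta)\prec M^{-1/2}\Big[w(\ell)+h\ell+\frac\delta h(\epsilon_\ell+h^2)+\Omega\delta\sqrt k\,\epsilon_\ell\Big].\tag{20}$$

For $\delta\le h$, the choice $\ell=\delta$ proves (16). ∎

We record one variant for Appendix D. If the points are moved by the flow itself, then $\dot y_j=0$ and the third term of (20) is absent. The law of $F$ at each endpoint is unchanged.

## APPENDIX C. PROOFS OF THEOREMS 3.1 AND 3.3

Put $\sigma(\delta)=N^{-1/2}w_p(\delta)$ and $\lambda=\Delta/\rho\ge1$. The ratio $\sigma(\delta)/\delta$ is nonincreasing, and $\sigma(\rho)=\rho^2$.

Let $\delta=|\theta-\theta_0|$ and $\mathcal E(\delta)=M^{-1/2}\min\{\sqrt k\,\delta,\sqrt{h_d\delta}\}$. Since $\Omega\le C(\chi+\delta)$, (16) gives

$$\Xi_s(\theta)-\Xi_s(\theta_0)\prec N^{-1/2}w_s(\delta)+\chi\mathcal E(\delta)+M^{-c}(N^{-1/2}\delta+\delta^2).\tag{21}$$

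For $\delta\le h_p$,

$$(\mathcal E/\sigma)^2\le(N/M)kh_ph_d\le Mh_d^5,$$

because $k=Mh_d^d$, $h_p=h_d^{d/p}$ and $d+1+d/p\ge5$. Multiplying these two bounds gives $(\mathcal E/\sigma)^4\le Nkh_ph_d^6\le(h_d^2/\rho)^3$.

For $\delta\ge h_p$, the inequality $\sqrt{Nk}\le Mh_d$ gives

$$\mathcal E(\delta)^2\le\sigma(\delta)\,h_d^2\,\delta.\tag{22}$$

Since $\chi h_d^2\le\lambda\rho$ and $w_d\le w_p$, it follows that, simultaneously for all $\theta$,

$$\Xi_s(\theta)-\Xi_s(\theta_0)\prec\lambda^{3/4}\max\{\sigma(\delta),\rho\delta\}+M^{-c}(N^{-1/2}\delta+\delta^2).\tag{23}$$

The first term is at most $\lambda^{-1/4}\Delta(\Delta+\delta)$. For $\delta\le\rho$, the whole right side is at most $3\lambda\sigma(\delta)$.

By Hoeffding's inequality, a net argument and (13), $\|\bar I-I\|_{C^2}\le M^{-c}$ w.o.p. By (A2), $\bar I$ then has a unique maximizer $\bar\theta$, and

$$\bar I(\theta)\le\bar I(\bar\theta)-c|\theta-\bar\theta|^2,\qquad\bar\theta-\theta_0=(J^{-1}+O(M^{-c}))(\bar\psi+\nabla\beta(\theta_0))\prec\Delta.$$

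Put $x=|\hat\theta-\bar\theta|$. From $\hat I(\hat\theta)\ge\hat I(\bar\theta)$, (12) and (23),

$$x^2\prec(\lambda^{-1/4}+M^{-c})\Delta(\Delta+x)+M^{-c}x^2 .$$

Hence $x\prec(\lambda^{-1/8}+M^{-c/2})\Delta$, which proves Theorem 3.1.

If $\lambda\ge M^\eta$, this gives (7). The scores are bounded, centered and independent, and $\Theta$ is bounded, so the rest of Theorem 3.3 follows.

For the symmetrized criterion, $P_N$ in $\bar I$ becomes the average over all $n$ samples, and (23) applies to each half. The same argument, together with Section 3.3, proves Corollary 4.3. ∎

## APPENDIX D. PROOF OF THEOREM 3.2

The upper bound follows from Theorem 3.1. For the lower bound, we may pass to a subsequence along which the base-$M$ logarithms of $\lambda,\rho,h_p,h_d$ converge.

If $\lambda\ge M^c$, the bound follows from (8). Assume therefore that $\lambda=M^{o(1)}$. It suffices to show, for each small fixed $\eta>0$, that

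$$P\{|\hat\theta-\theta_0|\ge M^{-3\eta}\rho\}\ge M^{-o(1)}.\tag{24}$$

### D.1. The case $\rho\le M^{o(1)}h_p$

**Lemma D.1.** *Take $s=p$, a random query, $\theta=\theta_0$ and $\theta'=\theta_0+\delta e$, with $\delta\le M^{-c}h$. If $K=k\delta/h\notin(L^{-1},L^5)$, then*

$$E\log^2(T'/T)\ge cL^{-4}w(\delta)^2 .$$

*Proof.* Use the variables of Lemma A.2, and condition on $U_1=t\in[k/(3M),3k/M]$. Let $u$ and $r\asymp h$ be the direction and distance from the query to sample 1. Let $\dot X_0$ and $\dot X_1$ be their derivatives in direction $e$. Taylor expansion gives

$$U_1'/U_1-1=(p\delta/r)\,\{u\cdot(\dot X_1-\dot X_0)+o(1)\}.$$

Given both positions, $u\cdot(\dot X_1-\dot X_0)$ has mean $O(h)$ and variance at least $u^{\mathsf T}\mathrm{Cov}(\dot X_0\mid X_0)u$. By (A3), this covariance has trace at least $c$. Given $X_0$, the direction $u$ is nearly uniform. Thus, given $U_1=t$, the variable $u\cdot(\dot X_1-\dot X_0)$ is bounded, has mean $o(1)$, and has second moment at least $c$. Consequently

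$$P\{U_1'\ge t+cK/M\mid U_1=t\}\ge c.\tag{25}$$

Suppose $K\le1/L$. With probability $1-o(1)$, the two spacings adjacent to $T$ exceed twice the bound in (14). The kth neighbor then keeps its rank. Applying (25) to it gives $\log(T'/T)\ge cK/k=cw(\delta)$ with probability at least $c$.

Suppose $K\ge L^5$. Condition on the query, on $T=t\in[k/(2M),2k/M]$, and on which samples have $U_j<t$. The number of these $k-1$ samples with $U_j'>t$ is binomial and independent of the remaining samples. Its success probability is $o(1)$ by (14). By (25), the average of that probability over the query is at least $cK/k$.

Hence $\#\{j:U_j'\le T\}-k$ has second moment at least $cK$. By (U), its absolute value is w.o.p. at most $L^2(1+M|T'-T|)$. Therefore $E(M|T'-T|)^2\ge cK/L^4$, which proves the lemma. ∎

Choose $\delta$ between $L^{-6}M^{-\eta}\rho$ and $M^{-\eta}\rho$ so that the lemma applies. Choose $e$ with $e\cdot\nabla\beta(\theta_0)\ge0$. Since $kh_p\rho\le1/(N\rho^2)\le\lambda^2$, we have $\delta\le M^{-c}w_p(\delta)$. Also $\delta^2\le M^{-\eta}\sigma(\delta)$. Thus w.o.p.

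$$\bar I(\theta')-\bar I(\theta_0)\ge-CLN^{-1/2}\delta-C\delta^2\ge-M^{-c}\sigma(\delta).$$

Let $\xi$ be the increment of $\Xi_p-\Xi_d$ from $\theta_0$ to $\theta'$. It is centered, and $\xi\prec\lambda\sigma(\delta)$ by (23). Write $\xi=P_NG-EG$, where $G$ is the corresponding increment of the difference of the two functions $g$. By (10), Lemma A.2 and $w_d(\delta)\le(h_p/h_d)^{1/2}w_p(\delta)$,

$$G=\log(T'/T)+O_\prec(M^{-c}w_p(\delta)).$$

Moreover $EG=O(\delta)$, and $PG-EG$ is a conditional expectation of $\xi$. So $PG\prec M^{-c}w_p(\delta)$. Conditioning on the density samples and using Lemma D.1,

$$E\xi^2\ge N^{-1}\{EG^2-E(PG)^2\}\ge M^{-o(1)}\sigma(\delta)^2.$$

Together with $\xi\prec\lambda\sigma(\delta)$, this gives $E\xi_+=E|\xi|/2\ge M^{-o(1)}\sigma(\delta)$. Using the upper bound on $\xi$ once more,

$$\hat I(\theta')-\hat I(\theta_0)\ge M^{-o(1)}\sigma(\delta)$$

with probability at least $M^{-o(1)}$.

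On the ball $|\theta-\theta_0|\le M^{-\eta}\delta$, however, (12), (13) and (23) give

$$\hat I(\theta)-\hat I(\theta_0)\prec\lambda\sigma(M^{-\eta}\delta)\le\lambda M^{-\eta/2}\sigma(\delta).$$

So $\hat\theta$ lies outside this ball with probability at least $M^{-o(1)}$, which proves (24).

### D.2. The case $\rho\ge M^ch_p$

Here $\rho^2=(Nk)^{-1/2}$ and $\sqrt k\,\rho\le\lambda$. Call $s\in\{p,d\}$ *active* if $h_s/\rho$ tends to zero polynomially. Thus $p$ is active. Take $\eta$ so small that $h_s\le M^{-3\eta}\rho$ for active $s$. Then $\sqrt k\,h_s\le M^{-2\eta}$.

For $i=1,2$, let $\Theta_i$ be the ball about $\theta_0$ of radius $\delta_i=M^{-i\eta}\rho$. On $\Theta_1$, the oscillation of $\bar I$ is $O_\prec(M^{-c}\rho^2)$. If $d$ is inactive, the same holds for $\Xi_d$, by (21) and (22).

Put $\xi_s=\Xi_s/\rho^2$ for active $s$, put $\xi_d=0$ if $d$ is inactive, and let $\xi=\xi_p-\xi_d$. We will prove

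$$E\max_{\Theta_1}\xi-E\max_{\Theta_2}\xi\ge c\sqrt L.\tag{26}$$

This suffices. The difference of the two maxima is nonnegative, and it is $O_\prec(1)$ by (15). By (26) it exceeds 1 with probability at least $L^{-C}$. On that event, apart from a negligible part, $\hat\theta\notin\Theta_2$, which gives (24).

**Step 1: a martingale representation.** Take $\ell=h_se^{-\sqrt L}$, so that $\epsilon_\ell\le e^{\sqrt L/2}k^{-1/2}$. By Lemma B.3, replacing $F_\theta$ by $F_\theta^\ell$ changes $\xi_s$ by $O_\prec(e^{-\sqrt L/2})$. Covariances, and expected maxima over nets of polynomial size, change by $o(1)$.

After this replacement, reveal the density samples and then the queries, one at a time. The martingale differences of $\xi_s(\theta)$ are

$$n_j^{-1/2}\Big[a_j(\theta,Z_j(\theta))-\int a_j(\theta,\cdot)\,d\mu_\theta\Big].$$

For a query, $n_j=N$ and $a_j=\sqrt k\,g_\theta$. For a density sample, $n_j=M$ and

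$$a_j(\theta,x)=-s\sqrt M\rho^{-2}\,E\big[\mathcal A(x^*)-1/(sM)\mid Z_1,\dots,Z_{j-1}\big],$$

where $\mathcal A$ omits sample $j$ and $x^*$ is the perturbation of $x$.

By (10) and Lemma B.2, $a_j\prec M^{o(1)}$ and $Ea_j(\theta,x)=O(M^{-c})$. Up to a negligible error, $a_j(\theta,x)$ depends only on the positions at $\theta$ of the density samples in $B(x,CLh_s)$.

Apply Lemma A.1 to the functions $a_j$ and to their pairwise products along a path. Use $X(\theta_0)$ as the location and $C\delta_1$ as the radius. It follows that, w.o.p., each conditional covariance of the jth differences is within $M^{-c}/n_j$ of the unconditional one.

**Step 2: covariances.** Fix a small $\varepsilon>0$. For active indices, uniformly on $\Theta_1$:

- (a) $\mathrm{Var}(\xi_s(\theta')-\xi_s(\theta))=o(1)$ if $|\theta'-\theta|\le M^{-\varepsilon}h_s$.
- (b) $\mathrm{Var}\,\xi_s(\theta)=V_s+o(1)$, where $V_s=\mathrm{Var}\,\xi_s(\theta_0)\ge1-o(1)$.
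- (c) $\mathrm{Cov}(\xi_s(\theta),\xi_{s'}(\theta'))=o(1)$ if $s\ne s'$, or if $s=s'$ and $|\theta'-\theta|\ge M^\varepsilon h_s$.

Property (a) follows from (16).

For (b), the queries contribute $k\,\mathrm{Var}\log T+o(1)=1+o(1)$. Couple $F_\theta$ with $F_{\theta_0}$ by the flow. By the variant of (20), their centered difference, divided by $\rho^2$, is

$$O_\prec\big(e^{-\sqrt L/2}+\sqrt k\,\delta_1e^{\sqrt L/2}\big).$$

Since $\sqrt k\,\delta_1\le\lambda M^{-\eta}$, their contributions to the variance differ by $o(1)$.

For (c), it suffices to show that $E[a_j(\theta,x)a_j'(\theta',x')]=O(M^{-c})$ for all $x,x'$, where $a_j'$ belongs to $s'$. For one density sample, let $\zeta$ record its position at $\theta$ if this lies in $B(x,CLh_s)$, and a blank otherwise. Define $\zeta'$ likewise. Then

$$P\{\zeta'\text{ is not blank}\mid\zeta\}\le\alpha:=M^{-c}.$$

If $s=s'$, this follows from (A3), because the event confines $\partial_eX(\theta)$ to a ball of radius $C(Lh_s/\delta+\delta)$, where $\theta'=\theta+\delta e$. If $s=p$ and $s'=d$, the event confines $Y$ to a ball of radius $CLh_d$.

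For functions $\varphi,\varphi'$ that vanish at the blank, the Cauchy–Schwarz inequality gives

$$|\mathrm{Cov}(\varphi(\zeta),\varphi'(\zeta'))|\le2\sqrt\alpha\,\|\varphi\|_2\|\varphi'\|_2 .$$

Their variances are at least half their second moments. The maximal correlation of $(\zeta,\zeta')$ is therefore at most $4\sqrt\alpha$. By Witsenhausen's theorem [20], the maximal correlation between the two sequences formed from i.i.d. pairs equals that of one pair. This proves (c).

**Step 3: Gaussian comparison.** Restrict the fields to a net of $\Theta_i$ with mesh $M^{-5}$. The function $L^{-2}\log\sum_\theta\exp(L^2x_\theta)$ is within $O(1/L)$ of the maximum. Its arrays of second and third derivatives have $\ell^1$ norms $O(L^4)$.

Starting from the last, replace the martingale differences by independent Gaussian vectors with the same covariance. By Taylor's formula and Step 1, replacement $j$ changes the expectation of this function by at most

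$$M^{-c}/n_j+M^{o(1)}n_j^{-3/2}.$$

The total is $o(1)$. We may therefore compute (26) for jointly Gaussian fields satisfying (a)–(c).

**Step 4: the Gaussian maximum.** Put

$$a=\lim m\log_M(\delta_i/h_d),\qquad a'=\lim m\log_M(\delta_i/h_p).$$

If $d$ is inactive, set $a=V_d=0$ and omit the clusters below. We claim

$$E\max_{\Theta_i}\xi=(1+o(1))\sqrt{2L}\,\max\big\{\sqrt{V_d}\,x+\sqrt{V_p}\,y:\ x^2\le a,\ x^2+y^2\le a'\big\}.\tag{27}$$

For the upper bound, apply the Gaussian union bound to $\xi_d$ on a net of mesh $M^{-\varepsilon}h_d$, and to the pair on a net of mesh $M^{-\varepsilon}h_p$. By (a)–(c), with probability tending to one,

$$\frac{\xi_d^2}{V_d}\le2L(a+C\varepsilon),\qquad\frac{\xi_d^2}{V_d}+\frac{\xi_p^2}{V_p}\le2L(a'+C\varepsilon)$$

at every point. Gaussian concentration transfers the resulting bound to the expected maximum.

For the lower bound, choose $M^{a-C\varepsilon}$ clusters of diameter $M^{-\varepsilon}h_d$, separated by $M^\varepsilon h_d$. In each, choose $M^{a'-a-C\varepsilon}$ points separated by $M^\varepsilon h_p$. The standardized covariances are within $o(1)$ of those of a model with one standard normal per cluster and one per point, all independent.

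If the increment variances of two centered Gaussian vectors of length $n$ differ by at most $u$, their expected maxima differ by at most $\sqrt{u\log n}$ [17]. We may therefore use the independent model. Let $x,y\ge0$ satisfy the constraints in (27) strictly, and let $\varepsilon$ be small. With probability tending to one, at least $M^{a-x^2-C\varepsilon}$ cluster variables exceed $x\sqrt{2L}$. Their clusters contain at least $M^{a'-x^2-C\varepsilon}$ points, and the variable at one of these exceeds $y\sqrt{2L}$. Letting $\varepsilon\downarrow0$ proves (27).

Passing from $\Theta_2$ to $\Theta_1$ adds $m\eta$ to $a'$, and also to $a$ when $d$ is active. This multiplies the maximum in (27) by at least $(1+m\eta/a')^{1/2}$, where $a'$ is the value for $\Theta_2$. Since $V_p\ge1-o(1)$, (26) follows. ∎
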